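# Adaptive primal-dual scaling and the expected smoothed complexity of composite saddle-point problems on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies composite convex-concave saddle-point problems with bilinear coupling and bounded domains whose linear terms are perturbed by Gaussian noise. We give a first-order method that repeatedly reselects the ratio of its primal and dual stepsizes. It approaches the saddle-point of the perturbed problem to relative accuracy $\eta$ in an expected number of iterations of order $\log(1/\eta)$. When the base stepsizes are set from the noise levels and the Gaussian widths of the domains, the factor multiplying the logarithm has the form of the worst-case bound of He and Monteiro, with the tolerance replaced by the size of the perturbation and the diameters by the widths. The probability of exceeding $t$ times this bound is $\mathcal O(t^{-2})$ up to logarithms. No strong convexity, polyhedrality or nondegeneracy is assumed. In contrast, on every nontrivial perturbed matrix game, the proximal point and primal-dual hybrid gradient methods with fixed stepsizes take infinite expected time to settle in a small neighborhood of the solution. The analysis rests on an exact Gaussian identity, which implies that primal and dual ill-conditioning obey the same product bound as independent events.

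**Keywords:** saddle-point problem, hybrid proximal extragradient, smoothed analysis, error bound, primal weight, Gaussian width.

**AMS subject classifications:** 90C25, 90C47, 90C60, 65K05, 60G15.

## 1 Introduction

Many first-order methods for saddle-point problems are inexact versions of the proximal point method [16]. A convenient description of them is the hybrid proximal extragradient (HPE) framework of Solodov and Svaiter [18], whose complexity was established in [13]. He and Monteiro [11] developed an accelerated instance of this framework for the problem

$$\min_{x\in X}\max_{y\in Y}\ \Psi(x,y)=f(x)+\langle Ax,y\rangle+g_1(x)-g_2(y),\tag{1}$$

where $f$ is convex with $L_f$-Lipschitz gradient, and $g_1,g_2$ are simple convex functions with domains $X,Y$.

Their method has a stepsize $\lambda$ and a scaling parameter $\theta$, or equivalently a primal stepsize $\alpha=\lambda/\theta$ and a dual stepsize $\beta=\lambda\theta$. Any values are allowed, and an outer iteration costs $\mathcal O(1+\sqrt{\alpha L_f+\alpha\beta\|A\|^2})$ inner iterations. If $X,Y$ have finite diameters $D_X,D_Y$, then $\theta=D_Y/D_X$ and a suitable $\lambda$ give a duality gap $\varepsilon$ in

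$$\mathcal O\left(1+\frac{\|A\|}{\varepsilon}D_XD_Y+\sqrt{\frac{L_f}{\varepsilon}}\,D_X\right)\tag{2}$$

inner iterations. This matches the bound for Nesterov's smoothing scheme [14].

This paper asks what the freedom in $(\alpha,\beta)$ is worth away from the worst case. We follow the smoothed analysis of Spielman and Teng [19], which measures the *expected* cost on a random perturbation of an arbitrary instance. We assume that $X$ and $Y$ are bounded and replace $\Psi$ by

$$\Psi_{p,q}(x,y):=\Psi(x,y)-\langle p,x\rangle+\langle q,y\rangle,\tag{3}$$

where $p\sim N(0,\sigma_1^2I)$ and $q\sim N(0,\sigma_2^2I)$ are independent. The goal is to approach the saddle-point of (3), which is almost surely unique.

With fixed parameters the expected cost can be infinite. On every matrix game in which both players have at least two strategies, the proximal point method and the primal-dual hybrid gradient (PDHG) method [6] with constant stepsizes are still a fixed distance from the solution after $k$ iterations with probability $\Omega(1/k)$. On a three-variable example, the method of [11] with fixed $\theta$ has infinite expected cost however its stepsizes $\lambda$ are chosen.

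Our main result is that varying $\theta$ removes this obstruction for all bounded instances of (1). Let $w(\cdot)$ denote the Gaussian width. Let $N(\eta)$ be the number of inner iterations after which the squared distance to the saddle-point, and a computable residual, stay below $\eta$ times an a priori bound on their initial values. With base stepsizes $w(X)/\sigma_1$ and $w(Y)/\sigma_2$, the method of Section 4 satisfies

$$\mathbb E\,N(\eta)=\mathcal O\Big(B\log\frac1\eta\Big),\qquad \mathbb P\Big(N(\eta)>tB\log\frac1\eta\Big)=\mathcal O\Big(\frac{\log^{10}t}{t^2}\Big)\tag{4}$$

for $\eta\le1/2$ and $t\ge3$, with absolute constants, where

$$B=1+\|A\|\sqrt{\frac{w(X)w(Y)}{\sigma_1\sigma_2}}+\sqrt{\frac{L_f\,w(X)}{\sigma_1}}.$$

To compare this with (2), suppose that $\sigma_1w(X)=\sigma_2w(Y)=\varepsilon$, so that each perturbation has expected oscillation $2\varepsilon$ over its domain. Then

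$$B=1+\frac{\|A\|}{\varepsilon}w(X)w(Y)+\sqrt{\frac{L_f}{\varepsilon}}\,w(X).$$

Thus each bit of accuracy costs on average what (2) charges for reaching the level of the noise, with widths in place of diameters. For the unit simplex in $\Re^m$, the width is at most $\sqrt{2\log m}$.

The mechanism is as follows. With probability about $1/t$, the primal problem is so nearly degenerate that $\alpha$ must be $t$ times larger than usual. If $\theta$ is fixed, then $\beta$ grows with $\alpha$ and the cost grows by a factor $t$. If $\beta$ can be left alone, the cost grows only by $\sqrt t$. We must therefore show that the primal and dual problems are rarely ill-conditioned together, although both depend on all of $(p,q)$. Lemma 3.2 does this through an identity for the convex-concave value function of (3).

The paper is organized as follows. Section 2 introduces the perturbed problem and recalls the scaled HPE step. Section 3 proves the identity and the resulting error bound. Section 4 presents the method, proves (4), and specializes it to games and conic programs. Section 5 gives the lower bounds.

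### 1.1 Previous most related works

Linear convergence under an error bound is classical for the proximal point method [16] and the HPE framework [18]. Versions for restarted PDHG appear in [4, 9]. Mignot's differentiability theorem [12] provides a local error bound for almost every linear perturbation, but gives no estimate of its constant.

Anagnostides and Sandholm [2] showed that several first-order methods solve a matrix game with Gaussian-perturbed payoffs in a polynomial number of iterations per bit, with high probability. Xiong [21] analyzed restarted PDHG on a model of random linear programs. His bounds are essentially proportional to the inverse of the failure probability, and his experiments confirm this tail. These results concern polyhedral problems and do not bound the mean. In (4), the dependence is on the inverse square root of the failure probability, up to logarithms. For linear programming, bounds in expectation are known for the simplex method [19] and for interior-point methods [7]. Random linear perturbations are used for a different purpose, finding stationary points of stochastic convex problems, in [5].

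Updating the stepsize ratio, or *primal weight*, at restarts is a heuristic of the solver PDLP [3]. Its effect on deterministic bounds for linear programs is studied in [20]. We do not analyze the PDLP rule. We use a logarithmic grid search, a standard device in restart schemes [17]. Our first-moment estimate is of the kind used in Gaussian smoothing of support functions [1], and our symmetrization is of Efron–Stein type [8]. The new ingredient is the joint estimate for the primal and dual parts.

## 2 Preliminaries

This section has three subsections. They fix the notation, describe the value function of the perturbed problem, and recall the result of [11] that serves as our inner solver.

### 2.1 Notation and basic definitions

The spaces $\mathcal X,\mathcal Y$ are finite dimensional and Euclidean. The letters $\xi,\xi'$ and $\omega,\omega'$ denote standard Gaussian vectors in $\mathcal X$ and $\mathcal Y$, respectively, independent of each other and of everything else. A subscript on $\mathbb E$ lists the variables that are averaged. For a bounded set $X\subset\mathcal X$, let

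$$h_X(u):=\sup_{x\in X}\langle u,x\rangle,\qquad w(X):=\mathbb E\,h_X(\xi),$$

and similarly in $\mathcal Y$. The unit simplex in $\Re^m$ is $\Delta_m$. Logarithms are natural unless a base is shown, and $C$ is an absolute constant that may change from line to line.

For $\alpha,\beta>0$, points $z=(x,y)$ and $r=(r_1,r_2)$ of $\mathcal X\times\mathcal Y$, and $\varepsilon\ge0$, define

$$\|z\|_{\alpha,\beta}^2:=\frac{\|x\|^2}{\alpha}+\frac{\|y\|^2}{\beta},\qquad e_{\alpha,\beta}(r,\varepsilon):=\alpha\|r_1\|^2+\beta\|r_2\|^2+\varepsilon .$$

### 2.2 The perturbed problem

The following conditions are assumed throughout.

**A.1)** $g_1,g_2$ are proper closed convex functions whose domains $X\subset\mathcal X$ and $Y\subset\mathcal Y$ are bounded and are not singletons.

**A.2)** $A:\mathcal X\to\mathcal Y$ is linear, and $f$ is convex with $L_f$-Lipschitz gradient on a closed convex set $\Omega\supseteq X$.

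**A.3)** $p\sim N(0,\sigma_1^2I)$ and $q\sim N(0,\sigma_2^2I)$ are independent, with $\sigma_1,\sigma_2>0$.

We set

$$K_1:=w(X)/\sigma_1,\qquad K_2:=w(Y)/\sigma_2 .$$

Since the domains are bounded, $\Psi_{p,q}$ has a saddle-point for every $(p,q)$ [15, Corollary 37.6.1]. Define the value function

$$\Phi(p,q):=-\inf_{x\in X}\sup_{y\in Y}\Psi_{p,q}(x,y)=-\sup_{y\in Y}\inf_{x\in X}\Psi_{p,q}(x,y).$$

We use the notion of approximate solution from [11, Definition 3.1].

**Definition 2.1.** *A triple $(z,r,\varepsilon)$ with $z=(x,y)\in X\times Y$ and $\varepsilon\ge0$ is a* certificate *for $\Psi_{p,q}$ if*

$$\Psi_{p,q}(x',y)-\Psi_{p,q}(x,y')\ge\langle r,z'-z\rangle-\varepsilon\qquad\forall z'=(x',y')\in X\times Y.\tag{5}$$

**Proposition 2.2.** *The following statements hold.*

*(a) $\Phi$ is convex in $p$, concave in $q$ and Lipschitz continuous, and*

$$\Phi(p+u,q)\le\Phi(p,q)+h_X(u),\qquad\Phi(p,q+v)\ge\Phi(p,q)-h_Y(v).\tag{6}$$

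*(b) If $(z,r,\varepsilon)$ is a certificate for $\Psi_{p,q}$ and $(p',q')=(p,q)+r$, then for all $u,v$,*

$$\Phi(p'+u,q')\ge\Phi(p',q')+\langle u,x\rangle-\varepsilon,\qquad\Phi(p',q'+v)\le\Phi(p',q')-\langle v,y\rangle+\varepsilon .$$

*(c) Almost surely, $\Psi_{p,q}$ has a unique saddle-point $z^*=(x^*,y^*)$.*

*Proof.* (a) The first formula for $\Phi$ is a supremum of affine functions of $p$ with slopes in $X$. The second is an infimum of affine functions of $q$ with slopes in $-Y$.

(b) Inequality (5) says that $\sup_{y'}\Psi_{p',q'}(x,y')\le\inf_{x'}\Psi_{p',q'}(x',y)+\varepsilon$. The number $-\Phi(p',q')$ lies between this infimum and this supremum. Hence

$$-\Phi(p'+u,q')\le\sup_{y'}\Psi_{p'+u,q'}(x,y')\le-\Phi(p',q')+\varepsilon-\langle u,x\rangle .$$

The second inequality is symmetric.

(c) A saddle-point is a certificate with $r=0$ and $\varepsilon=0$. By (b), it equals $(\nabla_p\Phi,-\nabla_q\Phi)$ wherever $\Phi$ is differentiable, which is almost everywhere. $\square$

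From now on we discard the null set on which $z^*$ is not unique.

### 2.3 The scaled HPE step

An *inner iteration* is an iteration of Algorithm 2 of [11]. It uses $\mathcal O(1)$ evaluations of $\nabla f$, $A$, $A^*$ and the resolvents of $\partial g_1$ and $\partial g_2$. Each call of that algorithm also projects once onto $\Omega$.

**Proposition 2.3** (He and Monteiro). *Given $z\in\mathcal X\times\mathcal Y$ and $\alpha,\beta>0$, at most $C(1+\sqrt{\alpha L_f+\alpha\beta\|A\|^2})$ inner iterations produce a certificate $(\tilde z,r,\varepsilon)$ for $\Psi_{p,q}$ such that $z^+:=z-(\alpha r_1,\beta r_2)$ satisfies*

$$\|\tilde z-z^+\|_{\alpha,\beta}^2+2\varepsilon\le\tfrac14\|\tilde z-z\|^2_{\alpha,\beta}.\tag{7}$$

This is [11, Proposition 4.5] with relative tolerance $1/2$, applied to $(u,v)\mapsto\Psi_{p,q}(\sqrt\alpha\,u,\sqrt\beta\,v)$. The linear terms are absorbed in $g_1,g_2$, and the constant $\alpha L_f+\alpha\beta\|A\|^2$ is replaced by $1$ if it vanishes. We call this computation an *$(\alpha,\beta)$-step from $z$*. In a sequence of steps, each starts from the point $z^+$ of the preceding one.

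The next estimates are standard for the HPE framework.

**Lemma 2.4.** *An $(\alpha,\beta)$-step satisfies, with $d:=\|\tilde z-z\|_{\alpha,\beta}$,*

$$\|z^+-z^*\|_{\alpha,\beta}^2\le\|z-z^*\|_{\alpha,\beta}^2-\tfrac34d^2,\qquad e_{\alpha,\beta}(r,\varepsilon)\le3d^2\le4\|z-z^*\|_{\alpha,\beta}^2 .$$

*Proof.* Taking $z'=z^*$ in (5) gives $\langle r,\tilde z-z^*\rangle\ge-\varepsilon$. Together with (7), this yields

$$\|z-z^*\|_{\alpha,\beta}^2-\|z^+-z^*\|_{\alpha,\beta}^2=d^2-\|\tilde z-z^+\|_{\alpha,\beta}^2+2\langle r,\tilde z-z^*\rangle\ge\tfrac34d^2 .$$

This proves the first and last inequalities. By (7) again, $e_{\alpha,\beta}(r,\varepsilon)=\|z-z^+\|_{\alpha,\beta}^2+\varepsilon\le(3d/2)^2+d^2/8\le3d^2$. $\square$

## 3 A product error bound under Gaussian perturbations

This section estimates how large the product $\alpha\beta$ must be for an error bound to hold in the norm $\|\cdot\|_{\alpha,\beta}$. It uses only Proposition 2.2, so bilinearity of the coupling plays no role here.

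**Definition 3.1.** *For $\delta>0$, the pair $(\alpha,\beta)$ is* $\delta$-admissible *for $\Psi_{p,q}$ if every certificate $(z,r,\varepsilon)$ with $e_{\alpha,\beta}(r,\varepsilon)\le\delta$ satisfies $\|z-z^*\|^2_{\alpha,\beta}\le\delta$. We write $\kappa(\delta)$ for the infimum of $\sqrt{\alpha\beta}$ over all $\delta$-admissible pairs.*

Upper bounds on the probability of an event involving admissibility are proved by enclosing the event in a Borel set. We begin with the identity on which the analysis rests.

**Lemma 3.2.** *Let $\tau_1,\tau_2>0$ and $\rho_1,\rho_2\in[0,1]$. Let $P\sim N(0,\tau_1^2I)$ and $Q\sim N(0,\tau_2^2I)$ be independent, and set*

$$P':=\rho_1P+\tau_1\sqrt{1-\rho_1^2}\,\xi,\qquad Q':=\rho_2Q+\tau_2\sqrt{1-\rho_2^2}\,\omega .$$

*Define*

$$\begin{aligned}\bar a&:=\mathbb E_\xi\Phi(P',Q)-\Phi(P,Q)+(1-\rho_1)h_X(P),\\ \bar b&:=\Phi(P,Q)-\mathbb E_\omega\Phi(P,Q')+(1-\rho_2)h_Y(Q),\\ S&:=\Phi(P,Q)-\Phi(P',Q)-\Phi(P,Q')+\Phi(P',Q').\end{aligned}$$

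*Then*

$$\begin{aligned}\bar a&\ge\mathbb E_\xi\Phi\big(P+\tau_1\sqrt{1-\rho_1^2}\,\xi,\,Q\big)-\Phi(P,Q)\ge0,\\ \bar b&\ge\Phi(P,Q)-\mathbb E_\omega\Phi\big(P,\,Q+\tau_2\sqrt{1-\rho_2^2}\,\omega\big)\ge0,\end{aligned}\tag{8}$$

*and*

$$\mathbb E[\bar a\bar b]+\tfrac14\mathbb E[S^2]=(1-\rho_1)(1-\rho_2)\,\tau_1\tau_2\,w(X)\,w(Y).\tag{9}$$

*Proof.* In each line of (8), the first inequality follows from (6), with $u=(1-\rho_1)P$ or $v=(1-\rho_2)Q$. The second is Jensen's inequality.

Write $\bar a=U+(1-\rho_1)h_X(P)$ and $\bar b=V+(1-\rho_2)h_Y(Q)$. Since $P$ and $P'$ have the same law and are independent of $Q$, we have $\mathbb E[U\mid Q]=0$. Likewise $\mathbb E[V\mid P]=0$. The cross terms therefore vanish, and

$$\mathbb E[\bar a\bar b]=\mathbb E[UV]+(1-\rho_1)(1-\rho_2)\,\tau_1w(X)\,\tau_2w(Y).$$

Denote the four values of $\Phi$ in $S$, in order, by $\Phi_{00},\Phi_{10},\Phi_{01},\Phi_{11}$. The law of $(P,P',Q,Q')$ is unchanged by exchanging $P$ with $P'$, and also by exchanging $Q$ with $Q'$. Hence $\mathbb E[\Phi_{10}\Phi_{01}]=\mathbb E[\Phi_{00}\Phi_{11}]$ and $\mathbb E[S^2]=4\mathbb E[\Phi_{00}S]$. Since $\xi$ and $\omega$ are independent,

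$$\mathbb E[UV]=\mathbb E[(\Phi_{10}-\Phi_{00})(\Phi_{00}-\Phi_{01})]=-\mathbb E[\Phi_{00}S]=-\tfrac14\mathbb E[S^2].\qquad\square$$

Both terms on the left of (9) are nonnegative, so the right side bounds each of them. We apply this to three nonnegative functions of $(p,q)$ that measure the primal, dual and mixed curvature of $\Phi$ at scales $s_1,s_2>0$:

$$a(s_1):=\mathbb E_\xi\Phi(p+s_1\xi,q)-\Phi(p,q),\qquad b(s_2):=\Phi(p,q)-\mathbb E_\omega\Phi(p,q+s_2\omega),$$

$$\begin{aligned}c(s_1,s_2)^2:=\mathbb E_{\xi,\xi',\omega,\omega'}\Big[\big(&\Phi(p+s_1\xi,q+s_2\omega)-\Phi(p+s_1\xi',q+s_2\omega)\\&-\Phi(p+s_1\xi,q+s_2\omega')+\Phi(p+s_1\xi',q+s_2\omega')\big)^2\Big].\end{aligned}$$

**Lemma 3.3.** *For all $s_1,s_2>0$,*

$$\mathbb E\,a(s_1)\le K_1s_1^2,\qquad\mathbb E\,b(s_2)\le K_2s_2^2,$$

$$\mathbb E[a(s_1)b(s_2)]\le K_1K_2s_1^2s_2^2,\qquad\mathbb E[c(s_1,s_2)^2]\le4K_1K_2s_1^2s_2^2 .$$

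*Proof.* If $s_1>\sigma_1$, then (6) gives the deterministic bound $a(s_1)\le s_1w(X)\le K_1s_1^2$. If $s_1\le\sigma_1$, apply Lemma 3.2 with $(P,Q)=(p,q)$ and $\rho_1=\sqrt{1-s_1^2/\sigma_1^2}$. Then $a(s_1)\le\bar a$ by (8), and $1-\rho_1\le s_1^2/\sigma_1^2$. Hence $\mathbb E\,a(s_1)\le(1-\rho_1)\sigma_1w(X)\le K_1s_1^2$. The same reasoning applies to $b(s_2)$.

If $s_1\le\sigma_1$ and $s_2\le\sigma_2$, the third estimate follows from (9) and $a(s_1)b(s_2)\le\bar a\bar b$. Otherwise, use the deterministic bound on one factor and the mean of the other.

Finally, the pair $(p+s_1\xi,\,p+s_1\xi')$ has the law of $(P,P')$ with $\tau_1^2=\sigma_1^2+s_1^2$ and $\rho_1=\sigma_1^2/\tau_1^2$. For these values, $(1-\rho_1)\tau_1=s_1^2/\tau_1\le s_1^2/\sigma_1$. The same holds in $\mathcal Y$, so the bound on $\mathbb E[S^2]$ from (9) gives the last estimate. $\square$

The next lemma converts these Gaussian averages into a uniform estimate, with no dependence on the dimension. Define the remainder

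$$R(u,v):=\Phi(p+u,q+v)-\Phi(p,q)-\langle x^*,u\rangle+\langle y^*,v\rangle .$$

It is convex in $u$ and concave in $v$. By Proposition 2.2(b), $R(u,0)\ge0\ge R(0,v)$.

**Lemma 3.4.** *If $\|u\|\le s_1$ and $\|v\|\le s_2$, then*

$$|R(u,v)|\le9\,[\,a(2s_1)+b(2s_2)+c(s_1,s_2)\,].$$

*Proof.* Let $F(u,v):=R(s_1u,s_2v)$, and from now on let $u,v$ range over the unit balls. Abbreviate the three quantities in the statement by $a,b,c$. Then $a=\mathbb E_\xi F(2\xi,0)$ and $b=-\mathbb E_\omega F(0,2\omega)$.

Let $e$ be a unit vector and $G=\langle\xi,e\rangle$. The function $F(\cdot,0)$ is nonnegative, convex and zero at the origin. Jensen's inequality, conditionally on $G$, gives

$$a\ge\mathbb E_\xi F(2Ge,0)\ge\mathbb E[G\,\mathbf 1_{G\ge1}]\,F(2e,0)\ge F(2e,0)/5 .$$

Hence $F(2u,0)\le5a$ on the unit ball. Convexity, and the symmetric argument in $v$, now give

$$\mathbb E_\xi F(u+\xi,0)\le\tfrac12F(2u,0)+\tfrac12a\le3a,\qquad\mathbb E_\omega F(0,v+\omega)\ge-3b.\tag{10}$$

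Let $\bar F(u,v):=\mathbb E_{\xi,\omega}F(u+\xi,v+\omega)$, which is again convex-concave. By (10) and Jensen's inequality,

$$\bar F(u,0)\le3a,\qquad\bar F(0,v)\ge-3b.\tag{11}$$

Let $W:=\exp(\langle u,\xi\rangle+\langle v,\omega\rangle-\|u\|^2/2-\|v\|^2/2)$ be the density of the Gaussian shift by $(u,v)$. Then $\mathbb E\,W^2\le\exp(2)<9$, and

$$\bar F(u,v)-\bar F(0,v)-\bar F(u,0)+\bar F(0,0)=\mathbb E_{\xi,\xi',\omega,\omega'}\big[W\big(F(\xi,\omega)-F(\xi',\omega)-F(\xi,\omega')+F(\xi',\omega')\big)\big].$$

Affine terms cancel in the mixed difference. By the Cauchy–Schwarz inequality, the right side is therefore at least $-3c$. Using $\bar F(u,0)\ge2\bar F(0,0)-\bar F(-u,0)$ and (11), we obtain

$$\bar F(u,v)\ge\bar F(0,v)+\bar F(0,0)-\bar F(-u,0)-3c\ge-3a-6b-3c .$$

Convexity in the first argument, concavity in the second, and (10) now yield

$$F(u,v)\le\mathbb E_\xi F(u+\xi,v)\le2\,\mathbb E_\xi F(u+\xi,0)-\mathbb E_\xi F(u+\xi,-v)\le6a-\bar F(u,-v)\le9a+6b+3c .$$

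The same argument applied to $(v,u)\mapsto-F(u,v)$ gives $-F(u,v)\le6a+9b+3c$. $\square$

For $\alpha,\beta,\delta>0$, define the events

$$\mathcal P(\alpha,\delta):=\Big\{a\big(8\sqrt{\delta/\alpha}\big)>\frac{\delta}{54}\Big\},\qquad\mathcal D(\beta,\delta):=\Big\{b\big(8\sqrt{\delta/\beta}\big)>\frac{\delta}{54}\Big\},$$

$$\mathcal M(\alpha,\beta,\delta):=\Big\{c\big(4\sqrt{\delta/\alpha},\,4\sqrt{\delta/\beta}\big)>\frac{\delta}{54}\Big\}.$$

**Proposition 3.5.** *Let $C_1:=54\cdot64$. For all $\alpha,\beta,\delta,\delta'>0$, the following statements hold.*

*(a) Outside $\mathcal P(\alpha,\delta)\cup\mathcal D(\beta,\delta)\cup\mathcal M(\alpha,\beta,\delta)$, the pair $(\alpha,\beta)$ is $\delta$-admissible.*

*(b) $\mathbb P(\mathcal P(\alpha,\delta))\le C_1K_1/\alpha$ and $\mathbb P(\mathcal D(\beta,\delta))\le C_1K_2/\beta$.*

*(c) The events $\mathcal P(\alpha,\delta)\cap\mathcal D(\beta,\delta')$ and $\mathcal M(\alpha,\beta,\delta)$ each have probability at most $C_1^2K_1K_2/(\alpha\beta)$.*

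*Proof.* (a) By Lemma 3.4, $|R(u,v)|\le\delta/2$ whenever $\|u\|\le4\sqrt{\delta/\alpha}$ and $\|v\|\le4\sqrt{\delta/\beta}$. Let $(z,r,\varepsilon)$ be a certificate with $e_{\alpha,\beta}(r,\varepsilon)\le\delta$. Then $\|r_1\|\le\sqrt{\delta/\alpha}$, $\|r_2\|\le\sqrt{\delta/\beta}$ and $\varepsilon\le\delta$. For $\|u\|\le3\sqrt{\delta/\alpha}$, Proposition 2.2(b) gives

$$\langle u,x-x^*\rangle\le R(r_1+u,r_2)-R(r_1,r_2)+\varepsilon\le2\delta .$$

Thus $\|x-x^*\|^2/\alpha\le4\delta/9$. Symmetrically, $\|y-y^*\|^2/\beta\le4\delta/9$, and (a) follows.

Statements (b) and (c) follow from Lemma 3.3 and Markov's inequality, applied to $a$, $b$, $ab$ and $c^2$. $\square$

We can now state the main result of this section. Given base stepsizes $\alpha_0,\beta_0>0$, let

$$\chi:=\max\{1,K_1/\alpha_0\}\cdot\max\{1,K_2/\beta_0\}.\tag{12}$$

**Theorem 3.6.** *Let $n\ge0$ be an integer and let $\mathcal L$ be a nonempty finite set of positive numbers.*

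*(a) For each $\delta>0$, the pair $(2^n\alpha_0,2^n\beta_0)$ fails to be $\delta$-admissible with probability at most $3C_1^2\chi2^{-n}$.*

*(b) Except with probability at most*

$$3C_1^2\,\chi\,(n+1)\,|\mathcal L|^2\,2^{-n},$$

*there is an index $i\in\{0,\dots,n\}$ such that $(2^i\alpha_0,2^{n-i}\beta_0)$ is $\delta$-admissible for every $\delta\in\mathcal L$.*

*Proof.* Statement (a) is a union bound over the three events in Proposition 3.5(a).

For (b), let $\mathcal P_i$, $\mathcal D_i$ and $\mathcal M_i$ be the unions over $\delta\in\mathcal L$ of $\mathcal P(2^i\alpha_0,\delta)$, $\mathcal D(2^i\beta_0,\delta)$ and $\mathcal M(2^i\alpha_0,2^{n-i}\beta_0,\delta)$, respectively. If no index works, then $\mathcal P_i\cup\mathcal D_{n-i}\cup\mathcal M_i$ occurs for every $i$.

Suppose in addition that none of $\mathcal P_n,\mathcal D_n,\mathcal M_0,\dots,\mathcal M_n$ occurs. Then $\mathcal P_0$ occurs. Let $i\in\{1,\dots,n\}$ be the least index for which $\mathcal P_i$ does not occur. Then both $\mathcal P_{i-1}$ and $\mathcal D_{n-i}$ occur. The exceptional event is therefore contained in

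$$\mathcal P_n\cup\mathcal D_n\cup\bigcup_{i=0}^n\mathcal M_i\cup\bigcup_{i=1}^n(\mathcal P_{i-1}\cap\mathcal D_{n-i}).$$

By Proposition 3.5, this set has probability at most $[2+(n+1)+2n]\,C_1^2\chi|\mathcal L|^22^{-n}$. $\square$

For a single level, the two parts have the same failure probability up to the factor $n+1$. However, the quantity $\sqrt{\alpha\beta/(\alpha_0\beta_0)}$, which governs the cost of a step, equals $2^n$ in (a) and only $2^{n/2}$ in (b).

**Corollary 3.7.** *For all $\delta>0$ and $t\ge2$,*

$$\mathbb P\big(\kappa(\delta)>t\sqrt{K_1K_2}\big)\le C\,\frac{\log t}{t^2}.$$

*Proof.* Apply Theorem 3.6(b) with $(\alpha_0,\beta_0)=(K_1,K_2)$, $\mathcal L=\{\delta\}$ and $n=\lfloor2\log_2t\rfloor$. $\square$

## 4 An adaptively scaled HPE method for problem (3)

This section presents a method that searches the pairs of Theorem 3.6(b), and bounds the moments of its cost. We write $\|\cdot\|_0$ and $e_0$ for $\|\cdot\|_{\alpha_0,\beta_0}$ and $e_{\alpha_0,\beta_0}$, and set

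$$B:=1+\sqrt{\alpha_0L_f}+\sqrt{\alpha_0\beta_0}\,\|A\|,\qquad\delta_j:=2^{2-j}\Big(\frac{D_X^2}{\alpha_0}+\frac{D_Y^2}{\beta_0}\Big).\tag{13}$$

---

**[AS-HPE] Adaptively scaled HPE method**

0) Let $\alpha_0,\beta_0>0$, chosen independently of $(p,q)$, and a point of $X\times Y$ be given. Perform one $(\alpha_0,\beta_0)$-step from this point, denote its certificate by $(z_0,r^0,\varepsilon_0)$, and set $j=0$.

1) (Stage $j$.) For $n=0,1,2,\dots$, perform the following round. For each $i=0,\dots,n$, start from $z_j$ and perform $22n+34$ consecutive $(2^i\alpha_0,2^{n-i}\beta_0)$-steps. End the stage as soon as a step produces a certificate $(\tilde z,r,\varepsilon)$ with $e_0(r,\varepsilon)\le\delta_{j+1}$.

2) Set $(z_{j+1},r^{j+1},\varepsilon_{j+1})=(\tilde z,r,\varepsilon)$ and $j\leftarrow j+1$, and return to step 1.

**end**

---

Three remarks are in order. First, the method is deterministic and never tests admissibility.

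Second, any two points of $X\times Y$ are within squared distance $\delta_0/4$ in $\|\cdot\|_0$. Lemma 2.4 and the acceptance test therefore give

$$e_0(r^j,\varepsilon_j)\le\delta_j\qquad\forall j\ge0.\tag{14}$$

Third, every stage ends. By Lemma 2.4, the first step with $n=2j+2$ and $i=j+1$ would pass the test.

We establish two technical results before the complexity bound. The first is the usual linear convergence argument, restricted to a finite range of levels.

**Lemma 4.1.** *Let $M\ge1$ be an integer, and suppose that $(\alpha,\beta)$ is $2^l\delta$-admissible for $l=1,\dots,M$. If $4\|z-z^*\|^2_{\alpha,\beta}\le2^M\delta$, then one of the first $11M+1$ consecutive $(\alpha,\beta)$-steps from $z$ produces a certificate with $e_{\alpha,\beta}(r,\varepsilon)\le\delta$.*

*Proof.* Let $D_k$ be the distance to $z^*$, in $\|\cdot\|_{\alpha,\beta}$, after $k$ steps. Let $d_k$ and $E_k$ be the values of $d$ and $e_{\alpha,\beta}(r,\varepsilon)$ in Lemma 2.4 for the $k$-th step. That lemma gives $E_k\le4D_{k-1}^2\le2^M\delta$.

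Suppose that $E_k>\delta$ for all $k\le11M+1$. For each such $k$, one of the levels $2^l\delta$ with $1\le l\le M$ lies in $[E_k,2E_k)$. By admissibility, the point $\tilde z$ of the $k$-th step satisfies

$$\|\tilde z-z^*\|^2_{\alpha,\beta}\le2E_k\le6d_k^2 .$$

Hence $D_{k-1}^2\le(1+\sqrt6)^2d_k^2\le12d_k^2$, and Lemma 2.4 yields $D_k^2\le\frac{15}{16}D_{k-1}^2$. Since $(15/16)^{11}<1/2$, we get $E_{11M+1}\le4D_{11M}^2\le\delta$, a contradiction. $\square$

For a random variable $Z\ge0$, write $\|Z\|_{L^\mu}=(\mathbb E Z^\mu)^{1/\mu}$. Let $N_j$ be the number of inner iterations in stage $j$.

**Lemma 4.2.** *For all integers $j,n\ge0$ and all $\mu\in[1,2)$,*

$$\mathbb P\big(\|z_j-z^*\|_0^2>4^n\delta_j\big)\le C\chi2^{-n},\tag{15}$$

$$\|N_j\|_{L^\mu}\le C\chi^{1/\mu}(2-\mu)^{-4}B.\tag{16}$$

*Proof.* By (14), $e_{2^n\alpha_0,2^n\beta_0}(r^j,\varepsilon_j)\le2^n\delta_j$. If $(2^n\alpha_0,2^n\beta_0)$ is $2^n\delta_j$-admissible, it follows that $\|z_j-z^*\|_0^2\le4^n\delta_j$. Theorem 3.6(a) now gives (15). The dependence of $z_j$ on $(p,q)$ is harmless, because $\delta_j$ is deterministic and admissibility concerns all certificates at once.

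Let $\nu$ be the round in which stage $j$ ends. Fix $n$, and set $M=2n+3$ and $\mathcal L=\{2^l\delta_{j+1}:1\le l\le M\}$. Suppose that $\|z_j-z^*\|_0^2\le4^n\delta_j$ and that some pair $(\alpha,\beta)$ of round $n$ is admissible at all levels in $\mathcal L$. Since $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$, we have $e_0\le e_{\alpha,\beta}$ and

$$4\|z_j-z^*\|_{\alpha,\beta}^2\le4^{n+1}\delta_j=2^M\delta_{j+1}.$$

As $11M+1=22n+34$, Lemma 4.1 shows that $\nu\le n$. By (15) and Theorem 3.6(b), $\mathbb P(\nu>n)\le C\chi(n+1)^32^{-n}$. After enlarging $C$, the same bound holds for $\mathbb P(\nu=n)$ for all $n\ge0$.

By Proposition 2.3, a step of round $n$ costs at most $C2^{n/2}B$ inner iterations. Summing over the rounds gives $N_j\le C(\nu+1)^22^{\nu/2}B$. Therefore

$$\mathbb E\,N_j^\mu\le(CB)^\mu\chi\sum_{n\ge0}(n+1)^7\,2^{-n(2-\mu)/2}\le(CB)^\mu\chi\,(2-\mu)^{-8}.$$

Since $8/\mu-4\le4(2-\mu)$ and $s^{-4s}$ is bounded on $(0,1]$, taking the $\mu$-th root gives (16). $\square$

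For $\eta\in(0,1/2]$, let $j_0:=\lceil\log_2(1/\eta)\rceil$. Let $J$ be the least integer $J\ge j_0$ such that

$$\|z_j-z^*\|_0^2\le\eta\delta_0\qquad\forall j\ge J.\tag{17}$$

For these $j$, (14) also gives $e_0(r^j,\varepsilon_j)\le\eta\delta_0$. Let $N(\eta)$ be the number of inner iterations performed until $z_J$ is available, with $N(\eta)=\infty$ if there is no such $J$.

**Theorem 4.3.** *Assume A.1–A.3, and let $\chi$ and $B$ be as in (12) and (13). For all $\eta\in(0,1/2]$ and $\mu\in[1,2)$, the AS-HPE method satisfies*

$$\|N(\eta)\|_{L^\mu}\le C\chi^{1/\mu}(2-\mu)^{-5}B\log(1/\eta).\tag{18}$$

*Consequently,*

*(a) $\ \mathbb E\,N(\eta)\le C\sqrt\chi\,(1+\log\chi)^5\,B\log(1/\eta)$;*

*(b) $\ \mathbb P\big(N(\eta)>tB\log(1/\eta)\big)\le C\chi\,t^{-2}\log^{10}t$ for all $t\ge3$.*

*In particular, the choice $(\alpha_0,\beta_0)=(K_1,K_2)$ gives $\chi=1$ and the bounds (4).*

*Proof.* For $j\ge j_0$ and $n=\lfloor(j-j_0)/2\rfloor$, we have $4^n\delta_j\le\eta\delta_0$. Summing (15) over $j\ge j_0+k$ gives

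$$\mathbb P(J>j_0+k)\le C\chi2^{-k/2}\qquad\forall k\ge0 .$$

In particular, $J$ is almost surely finite. Moreover,

$$N(\eta)\le CB+\sum_{j<j_0}N_j+\sum_{k\ge0}N_{j_0+k}\,\mathbf 1_{\{J>j_0+k\}}.$$

Let $\mu'=1+\mu/2$. Then $2-\mu'=(2-\mu)/2$ and $1/\mu-1/\mu'\ge(2-\mu)/8$. By Hölder's inequality and (16), the $k$-th term of the last sum has $L^\mu$ norm at most

$$\|N_{j_0+k}\|_{L^{\mu'}}\,\big(C\chi2^{-k/2}\big)^{1/\mu-1/\mu'}\le C\chi^{1/\mu}(2-\mu)^{-4}B\,2^{-k(2-\mu)/16}.$$

Summing over $k$ contributes a factor $C/(2-\mu)$. Minkowski's inequality, with (16) for the first $j_0$ stages, now proves (18).

For (a), take $\mu=2-1/(1+\log\chi)$, so that $\chi^{1/\mu}\le2\sqrt\chi$. For (b), take $\mu=2-1/\log t$ and apply Markov's inequality to $N(\eta)^\mu$. $\square$

We add three comments. First, (17) implies $\|z_j-z^*\|^2\le\eta\delta_0\max\{\alpha_0,\beta_0\}$. The theorem therefore bounds the cost of reaching any Euclidean distance from the solution. The index $J$ is not observable, but the residual bound (14) is.

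Second, the noise levels need not be known. If $L:=L_f+\|A\|>0$, the choice $\alpha_0=\beta_0=1/L$ gives $B\le3$ and $\chi\le(1+LK_1)(1+LK_2)$. The bound in (a) is then still polynomial.

Third, fix an instance and take $\eta=k^{-4}$ in (b). The last accepted point after $k$ inner iterations then has expected distance $\mathcal O(k^{-2}\log^{12}k)$ from $z^*$.

### 4.1 Games and conic programs

The three test problems of [11] are matrix games, quadratic games and vector-matrix problems. Their domains are simplices and spectraplexes. We have $w(\Delta_m)\le\sqrt{2\log m}$, and the spectraplex of order $m$ has width at most $2\sqrt m$. Theorem 4.3 thus gives polynomial expected complexity for all three.

The theorem also covers the model of [2], in which the payoff matrix is perturbed.

**Corollary 4.4.** *Let $m_1,m_2\ge2$ and $A=\bar A+\sigma G\in\Re^{m_2\times m_1}$, where $\bar A$ is fixed, $\sigma>0$ is known, and $G$ has independent standard Gaussian entries. Applied to a centered form of the game $\min_{x\in\Delta_{m_1}}\max_{y\in\Delta_{m_2}}\langle Ax,y\rangle$, with suitable base stepsizes, the AS-HPE method satisfies*

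$$\mathbb E\,N(\eta)\le C\Big(\frac{\|\bar A\|}{\sigma}+\sqrt{m_1}+\sqrt{m_2}\Big)\,(m_1m_2\log m_1\log m_2)^{1/4}\,\log\frac1\eta .$$

*Proof.* Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the vectors with zero sum in $\Re^{m_1},\Re^{m_2}$. On the product of the simplices,

$$\langle Ax,y\rangle=\langle\Pi_2A\Pi_1x,y\rangle+\langle\Pi_1A^\top\mathbf 1/m_2,\,x\rangle+\langle\Pi_2A\mathbf 1/m_1,\,y\rangle+\text{const}.$$

The three coefficients depend on mutually orthogonal projections of $G$, so they are independent. The two vectors have covariances $\sigma^2\Pi_1/m_2$ and $\sigma^2\Pi_2/m_1$. Adding multiples of $\mathbf 1$ to them changes the objective only by a constant, and does not affect the method.

Conditionally on $\Pi_2A\Pi_1$, we therefore have an instance of (3) with $\sigma_1=\sigma/\sqrt{m_2}$ and $\sigma_2=\sigma/\sqrt{m_1}$. Take $\alpha_0=\sqrt{2m_2\log m_1}/\sigma$ and $\beta_0=\sqrt{2m_1\log m_2}/\sigma$, so that $\chi=1$. The result follows from Theorem 4.3(a) and the standard bound $\mathbb E\|G\|\le\sqrt{m_1}+\sqrt{m_2}$ on the spectral norm. $\square$

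Next consider a conic program $\min\{\langle \bar c,x\rangle:Ax=\bar d,\ x\in\mathcal K\}$, where $\mathcal K\subseteq\Re^{m_1}$ is a nonzero closed convex cone and $\bar d\in\Re^{m_2}$. Perturb $\bar c$ and $\bar d$ by independent $N(0,\sigma^2I)$ vectors. Restrict the Lagrangian to $X=\mathcal K\cap\{\|x\|\le R_1\}$ and $Y=\{\|y\|\le R_2\}$. Projection onto $X$ is projection onto $\mathcal K$ followed by a rescaling. With $\alpha_0=R_1\sqrt{m_1}/\sigma$ and $\beta_0=R_2\sqrt{m_2}/\sigma$, Theorem 4.3 gives

$$\mathbb E\,N(\eta)\le C\Big(1+\frac{\|A\|\sqrt{R_1R_2}\,(m_1m_2)^{1/4}}{\sigma}\Big)\log\frac1\eta .$$

Whenever the perturbed program has a KKT pair in $X\times Y$, that pair is the point $z^*$ being approximated. This includes semidefinite programs.

## 5 Lower bounds

This section shows that fixed scalings can have infinite expected cost, and that Corollary 3.7 is sharp up to its logarithm.

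We first describe a class of methods with fixed stepsizes. Let $f=0$, let $T$ be the monotone saddle operator of $\Psi$, and let $H$ be a fixed symmetric positive definite operator. Consider the update

$$z\mapsto(I+H^{-1}T)^{-1}\big(z+H^{-1}(p,q)\big).$$

The exact proximal point method has this form, and so does PDHG with $\alpha\beta\|A\|^2<1$ [10]. The resolvent is nonexpansive in the norm induced by $H$. By induction, the primal iterate after $k$ updates from a fixed starting point satisfies

$$\|x_k(p,q)-x_k(\hat p,q)\|\le\Lambda k\,\|p-\hat p\|\qquad\forall p,\hat p,q,\tag{19}$$

with $\Lambda$ depending only on $H$. Prescribed convex combinations preserve this estimate. It therefore also holds with averaging, anchoring, and restarts at prescribed times.

**Proposition 5.1.** *Let $f=0$ and let $g_1,g_2$ be indicator functions of polytopes satisfying A.1. If the Borel maps $x_k$ satisfy (19) for some $\Lambda>0$, then there is $\gamma>0$ such that*

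$$\mathbb P\big(\|x_k-x^*\|>\gamma\big)\ge\gamma/k\qquad\forall k\ge1 .$$

*In particular, the time after which the iterates stay within $\gamma$ of $x^*$ has infinite mean.*

*Proof.* Fix $q$. The function $\Phi(\cdot,q)$ is the conjugate of a polyhedral function with domain $X$. It is thus a maximum of finitely many affine functions, and it is not affine because $X$ is not a singleton. Hence there is a ball, bisected by a hyperplane, on whose two open halves $\Phi(\cdot,q)$ has distinct constant gradients $x^+$ and $x^-$. On these halves, $x^*=x^\pm$. Let $\ell=\|x^+-x^-\|$.

Take $p$ in the ball, off the hyperplane but within $\ell/(6\Lambda k)$ of it, and let $\hat p$ be its mirror image. By (19), the iterates at $p$ and $\hat p$ differ by at most $\ell/3$. At least one of them therefore has error at least $\ell/3$. Such errors occur on at least half of this slab in Lebesgue measure. The Gaussian density is bounded below on the ball, so their conditional probability is at least $\gamma(q)/k$ for some $\gamma(q)>0$.

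The measurable sets

$$\{q:\ \mathbb P(\|x_k-x^*\|>1/i\mid q)\ge1/(ik)\ \ \forall k\ge1\},\qquad i=1,2,\dots,$$

therefore cover $\mathcal Y$. One of them has positive probability, and integrating over it proves the claim. $\square$

The next result allows adaptive stepsizes $\lambda$ and adaptive restarts, and fixes only $\theta$.

**Proposition 5.2.** *Let $X=[-1,1]\times[0,1]$, $Y=[0,1]$, $\Omega=\Re^2$ and $\Psi(x,y)=x_2y$ on $X\times Y$. Consider a method that starts at the origin and performs $(\lambda/\theta,\lambda\theta)$-steps by Algorithm 2 of [11], with $\theta$ fixed and $\lambda$ chosen arbitrarily at each step. Suppose that all its starting points and outputs lie in the convex hull of the origin and the points $\tilde z,z^+$ found so far. Then the number of inner iterations needed to output a point within $1/2$ of $z^*$ has infinite mean.*

*Proof.* Consider the event $\{p_2<0,\ q<0\}$, which has probability $1/4$ and is independent of $p_1$. On this event, $z^*=((\operatorname{sign}p_1,0),0)$.

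We recall Algorithm 2 of [11] for this instance, started at $(x,y)$ with $\alpha\beta=\lambda^2$. It uses increasing scalars with $\Gamma_0=0$ and $\Gamma_k=\lambda^2(\Gamma_k-\Gamma_{k-1})^2$, and sets $c_k=1+1/\Gamma_k$. Let $P_X,P_Y$ be the projections and let $v(u)=P_Y(y+\beta(Au+q))$. Its dual iterate $\tilde y_k$ is an average of points $v(u)$ with $u$ in the convex hull of $x,w_1,\dots,w_{k-1}$. It then computes

$$w_k=P_X\big(x+\alpha(p-A^*\tilde y_k)/c_k\big),$$

and its primal iterate $\tilde x_k$ is an average of $w_1,\dots,w_k$. It tests (7) with

$$\varepsilon=\frac{\|\tilde x_k-x\|^2}{2\alpha\Gamma_k},\qquad z^+=\big(x+c_k(w_k-x),\ v(\tilde x_k)\big).$$

Suppose that $|x_1|<1$ and $x_2=y=0$. By induction, all dual iterates and all second primal coordinates vanish. The first coordinate of $w_k-x$ is nonzero, has the sign of $p_1$, and has modulus at most $\alpha|p_1|/c_k$. Thus $\tilde x_k\ne x$, and both $\tilde z$ and $z^+$ lie within $\alpha|p_1|$ of the starting point.

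Since $\tilde y_k=y$, the test (7) forces $\Gamma_k>1$. The recursion gives $\sqrt{\Gamma_k}-\sqrt{\Gamma_{k-1}}\le1/\lambda$, so the step uses more than $\lambda$ inner iterations. It therefore advances the first coordinate by at most $|p_1|/\theta$ per inner iteration. At least $\theta/(2|p_1|)$ inner iterations are needed in total, and $\mathbb E\,|p_1|^{-1}=\infty$. $\square$

Both propositions concern the distance to the solution. For a fixed tolerance on the duality gap, the worst-case bound (2) cuts off the tail.

Our last result shows that neither the exponent $2$ nor the factor $K_1K_2$ in Corollary 3.7 can be improved.

**Proposition 5.3.** *Let $X=\Delta_{m_1}$ and $Y=\Delta_{m_2}$ with $m_1,m_2\ge2$, and let $\Psi=0$ on $X\times Y$. Then*

$$\liminf_{t\to\infty}\ t^2\,\mathbb P\big(\kappa(4/t)\ge t\big)\ge4K_1K_2 .$$

*Proof.* Let $\varphi$ and $F$ be the standard normal density and distribution function. The gap between the two largest of $m$ independent standard Gaussians has a density that is continuous on $[0,\infty)$. Its value at zero is

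$$m(m-1)\int\varphi^2F^{m-2}=m\int s\,\varphi(s)F(s)^{m-1}\,ds=w(\Delta_m),$$

by integration by parts. Hence the probability that these gaps are at most $2/t$ for both $p$ and $q$ is $(4+o(1))K_1K_2/t^2$.

On this event, the pair of second-best vertices is a certificate with $r=0$ and $\varepsilon=4/t$. Every $(4/t)$-admissible pair must then satisfy $2/\alpha+2/\beta\le4/t$, which implies $\sqrt{\alpha\beta}\ge t$. $\square$

### 5.1 Concluding remarks

In the worst-case analysis of [11], the scaling $\theta$ only balances two diameters. Under Gaussian perturbations of a bounded problem, allowing it to vary can turn an infinite expected cost into the bound (4).

We have not optimized the constants or the power of $\log t$, and we do not claim that $B$ is optimal among all first-order methods. Three questions remain open here. The first is whether a cheaper rule, such as that of [3], achieves (4). The second is whether Theorem 3.6(b) holds with no dependence on the number of levels. The third is whether unbounded domains can be handled without truncation.

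## References

[1] Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *Conference on Learning Theory* (2014).

[2] Anagnostides, I., and Sandholm, T. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. *NeurIPS* (2024). arXiv:2410.21636.

[3] Applegate, D., Díaz, M., Hinder, O., Lu, H., Lubin, M., O'Donoghue, B., and Schudy, W. Practical large-scale linear programming using primal-dual hybrid gradient. *NeurIPS* (2021).

[4] Applegate, D., Hinder, O., Lu, H., and Lubin, M. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program. 201* (2023).

[5] Areces, F., Duchi, J. C., and Sommers, M. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798 (2026).

[6] Chambolle, A., and Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision 40* (2011), 120–145.

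[7] Dunagan, J., Spielman, D. A., and Teng, S.-H. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011 (2003).

[8] Efron, B., and Stein, C. The jackknife estimate of variance. *Ann. Statist. 9* (1981), 586–596.

[9] Fercoq, O. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. *Open J. Math. Optim. 4* (2023).

[10] He, B., and Yuan, X. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci. 5* (2012), 119–149.

[11] He, Y., and Monteiro, R. D. C. An accelerated HPE-type algorithm for a class of composite convex-concave saddle-point problems. *SIAM J. Optim. 26* (2016), 29–56. Statements are numbered here as in the preprint of April 29, 2014.

[12] Mignot, F. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal. 22* (1976), 130–185.

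[13] Monteiro, R. D. C., and Svaiter, B. F. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim. 20* (2010), 2755–2787.

[14] Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program. 103* (2005), 127–152.

[15] Rockafellar, R. T. *Convex Analysis.* Princeton University Press, 1970.

[16] Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim. 14* (1976), 877–898.

[17] Roulet, V., and d'Aspremont, A. Sharpness, restart, and acceleration. *SIAM J. Optim. 30* (2020), 262–289.

[18] Solodov, M. V., and Svaiter, B. F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal. 7* (1999), 323–345.

[19] Spielman, D. A., and Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM 51* (2004), 385–463.

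[20] Xiong, Z. Accessible theoretical complexity of the restarted primal-dual hybrid gradient method for linear programs with unique optima. arXiv:2410.04043 (2024).

[21] Xiong, Z. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728 (2025).
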